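# The Minimal Superset of GARD: A Sharp Threshold at $n\sqrt{\pi/\log n}$ Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for robust de-noising (GARD) repeatedly deletes the observation with the largest least squares residual and refits. Kallummil and Kalyani proposed stopping it at the *minimal superset*, the first deleted set that contains every outlier. This article asks how large that set is. We consider $n$ observations, $p$ Gaussian predictors and $k$ outliers that are independent of the design and large relative to the noise. For $p=o(n/\sqrt{\log n})$, the minimal superset equals the outlier support up to $k\approx n\sqrt{\pi/\log n}$, and the constant $\sqrt\pi$ is sharp. The existing guarantee for GARD cannot exceed $(n/2)^{2/3}$. The threshold comes from a bias that GARD itself creates when the outliers have equal magnitudes. Above it, for a small outlier fraction $\varepsilon$ and small $p$, the worst case number of deleted inliers is $n\exp(-(\pi+o(1))/\varepsilon^2)$. We also find the threshold for large $p$. Finally, we show that the published false alarm bound for residual ratio thresholding fails on some designs, and we give a valid replacement.

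## I. Introduction

Deleting the worst fitting observation and refitting is one of the simplest ways to clean a regression data set. GARD [2] is this procedure, derived from orthogonal matching pursuit (OMP). Its success depends on the order in which observations are deleted and on the stopping rule. Kallummil and Kalyani [1] designed a stopping rule that needs no noise statistics and aims at the minimal superset. Their recovery guarantees cover the case where this set contains no inliers, and they note that the corresponding range of $(n,p,k)$ is unknown. We determine when the minimal superset contains inliers and how many it then contains.

### A. Notations

$\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_X$ is the projection onto the column space of $X$. The rows of $X$ are $x_i^T$, and $X_F$ consists of the *rows* indexed by $F$. $\Phi$ is the standard normal distribution function, and $F_{a,b}$ is that of the beta law $\mathbb B(a,b)$. We write $L=\log n$.

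All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. An $o(\cdot)$ or $O(\cdot)$ bound on a random quantity holds w.h.p., uniformly over the iterations. The positive constants $c,C$ may change from line to line.

### B. Linear regression with oblivious outliers

The model is
$$y=X\beta+w+g,\qquad X\in\mathbb R^{n\times p}.$$
The outlier vector $g$ has support $\mathcal S$ of size $k\ge1$ and smallest nonzero magnitude $g_{min}$. The inlier set $\mathcal I=[n]\setminus\mathcal S$ has size $N=n-k$, and $\varepsilon=k/n$. The outliers are *flat* if their magnitudes are equal, as in Model 1 of [1]. Unless stated otherwise, we assume the following.

**A1)** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The noise $w$ is independent of $X$ and has i.i.d. $\mathcal N(0,\sigma^2)$ entries, where $\sigma\ge0$. The vector $g$ is deterministic.

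**A2)** $\limsup\,(p+k)/n<1$.

### C. Prior art on greedy support recovery

Papageorgiou, Bouboulis and Theodoridis [2] proved exact recovery in $k$ iterations under a condition on principal angles, which [1] also uses. This condition forces $k<(n/2)^{2/3}$ (Section II). Tropp's exact recovery condition [3] applies to GARD as well, but is limited to $k=O(n/\sqrt{p+\log n})$ (Remark 1).

For OMP with $m$ i.i.d. Gaussian measurements, Tropp and Gilbert [4] proved recovery for $k$ of order $m/\log n$. Fletcher and Rangan [5] improved this to $m/(2\log n)$. We borrow their device of a path that may select only correct indices. Their theorems do not cover the dictionary $\mathrm{Id}-P_X$ of GARD, whose columns are dependent.

Under restricted isometry conditions, Zhang [6] showed that $O(k)$ iterations of OMP suffice. Livshitz and Temlyakov [7] obtained $(1+C\sqrt\delta)k$ iterations for flat signals, where $\delta$ is the isometry constant. Here these results bound the fraction of deleted inliers by at best a power of $\varepsilon$.

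Huber regression remains consistent with any fixed fraction of oblivious outliers below one [8]. Azar, Feldman and Nadler [9] quantify how far *adversarial* deletions can move a least squares fit. We show that GARD's own deletions move it in a similar way. To our knowledge, neither a sharp threshold nor a lower bound on the minimal superset has been published for GARD.

### D. Contribution of this article

Define
$$k_1=n\sqrt{\frac{\pi}{\log n}},\qquad k_2=\frac{n(n-p)}{2p\log n}.$$
The worst case threshold for exact recovery is $k_1$ when $p\ll n/\sqrt{\log n}$, and $k_2$ when $p\gg n/\sqrt{\log n}$. The threshold $k_2$ resembles that of OMP. The threshold $k_1$ has a different cause and does not depend on $p$.

Beyond $k_1$, we bound the number of deleted inliers from above and below with matching exponents. We also give a counterexample to [1, Theorem 2] and a corrected rule for locating the minimal superset.

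### E. Organization of this article

Section II recalls GARD, and Section III describes the bias it creates. Sections IV and V treat exact recovery and the size of the minimal superset. Section VI concerns stopping. The longer proofs are in the appendices.

## II. GARD and the Minimal Superset

Start with all observations retained, $R_0=[n]$. Given $R_l$, let $\beta+b_l$ be the least squares estimate from the rows in $R_l$. With $e=g+w$, the residual is
$$r^l_i=e_i-x_i^Tb_l\quad(i\in R_l),\qquad r^l_i=0\quad(i\notin R_l).$$
Put $M_l=\|r^l\|_\infty$. Iteration $l+1$ deletes the first retained index with $|r_i^l|=M_l$. As in [1], we run $k_{max}=n-p-1$ iterations. The retained outliers are $T_l=\mathcal S\cap R_l$.

**Definition 1** ([1]). Let $k_{min}$ be the first $l\le k_{max}$ with $T_l=\emptyset$, or $\infty$ if there is none. The minimal superset is $[n]\setminus R_{k_{min}}$.

Thus $k_{min}-k$ counts the inliers deleted before the last outlier. When $k_{min}>k$, no stopping rule returns $\mathcal S$.

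Let $\delta_k$ be the largest cosine between a vector in the column space of $X$ and a $k$-sparse vector. The guarantee of $k_{min}=k$ in [1], [2] requires $\delta_k^2<g_{min}/(2\|g\|)$, and also $g_{min}$ at least of order $\sigma\sqrt n$. The $k$ largest entries of a unit vector carry energy at least $k/n$, so $\delta_k^2\ge k/n$. Since $g_{min}/\|g\|\le k^{-1/2}$, that guarantee requires $k<(n/2)^{2/3}$ for every design.

The residuals do not depend on $\beta$, and they depend on $X$ only through its column space. Changing the sign of an observation $(x_i,y_i)$ does not affect the deletions. Under A1 we may therefore take $\beta=0$, $\Sigma=\mathrm{Id}$ and $g\ge0$. Flat outliers are scaled to have magnitude one.

## III. The Bias Created by Refitting

Without noise, a flat outlier has residual $1-x_i^Tb_l$. Among the outliers, GARD therefore favours the one whose row points most strongly against the current error $b_l$. Deleting this row pushes the error further in the same direction. The feedback lasts until about half of the outliers are gone. If the survivors lie on one side of a hyperplane through the origin, their rows sum to a vector of length about $k/\sqrt{2\pi}$. This suggests an error of size $\varepsilon/\sqrt{2\pi}$.

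The next lemma proves that such an error arises. It uses the noise condition
$$\sigma\sqrt L=o\big(g_{min}\sqrt{kp}/n\big),\tag{1}$$
which includes the noiseless case.

**Lemma 1.** *Let the outliers be flat with magnitude one, and assume (1). Put $\omega=2\sigma\sqrt L$, and let $l^*$ be the first $l$ with $M_l\le1+\omega$. Then w.h.p.:*

*a) $l^*<k_{min}$, $\;\|b_{l^*}\|\ge\|P_Xe\|/\|X\|$, and $\omega=o(\|b_{l^*}\|)$.*

*b) If $p=o(k)$, then $\|b_{l^*}\|\ge(1-o(1))\,\varepsilon/\sqrt{2\pi}$.*

*Proof.* The proof is in Appendix B. ∎

An error of this size produces inlier residuals as large as $\sqrt{2L}\cdot\varepsilon/\sqrt{2\pi}=k/k_1$. These overtake the outlier residuals when $k$ passes $k_1$.

## IV. Exact Outlier Support Recovery

**Theorem 1.** *Fix $\eta>0$. Suppose that $\sigma\sqrt L=o(g_{min})$ and*
$$\frac{k}{k_1}+\sqrt{\frac{k}{k_2}}\le1-\eta.\tag{2}$$
*Then $k_{min}=k$ w.h.p.*

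*Proof.* The proof is in Appendix C. ∎

The signs and the dynamic range of the outliers are arbitrary. The required ratio $g_{min}/\sigma$ also drops from order $\sqrt n$ to anything growing faster than $\sqrt{\log n}$. Flat outliers show that neither constant in (2) can be improved.

**Theorem 2.** *Fix $\eta>0$. Let the outliers be flat, and assume (1). Then $k_{min}>k$ w.h.p. in each of the following cases:*

*a) $p=o(k)$ and $k\ge(1+\eta)k_1$.*

*b) $k\ge(1+\eta)k_2$.*

*Proof.* The proof is in Appendix D. ∎

Since $k_1/k_2=2\sqrt{\pi L}\,p/(n-p)$, the two theorems give the following.

**Corollary 1.** *Let $k^*=k_1$ if $p\sqrt L/n\to0$, and $k^*=k_2$ if $p\sqrt L/n\to\infty$. If $k\le(1-\eta)k^*$, then for every $g$ with $\sigma\sqrt L=o(g_{min})$, GARD recovers $\mathcal S$ in $k$ iterations w.h.p. If $k\ge(1+\eta)k^*$, then for flat outliers and $\sigma=0$, w.h.p. no stopping rule recovers $\mathcal S$.*

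When $p$ has order exactly $n/\sqrt L$, the theorems locate the threshold at order $n/\sqrt L$ but do not give its constant.

**Remark 1.** Tropp's condition [3] asks that every row of $X_{\mathcal I}(X_{\mathcal I}^TX_{\mathcal I})^{-1}X_{\mathcal S}^T$ have $l_1$ norm below one. Given $X_{\mathcal I}$, row $j$ has i.i.d. centred Gaussian entries with standard deviation $\|(X_{\mathcal I}^TX_{\mathcal I})^{-1}x_j\|$, which has order $\|x_j\|/n$. The condition therefore fails beyond order $n/\sqrt{p+L}$. For fixed $p$, the same calculation shows that it fails beyond $k_1/2$.

**Remark 2.** The failure at $k_1$ is caused by refitting. Take flat unit outliers, $\sigma=0$ and $p=o(n/L)$. By symmetry we may give the outliers independent random signs. Hoeffding's inequality and $\max_i(P_X)_{ii}=O((p+L)/n)$ then give $\|P_Xg\|_\infty=o(1)$. So the $k$ largest residuals of the *first* fit are exactly the outliers, even when $k$ is proportional to $n$.

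## V. Size of the Minimal Superset

In this section we assume
$$g_{min}\ge\sigma\sqrt n\log n.\tag{3}$$

**Theorem 3.** *Fix $\eta\in(0,1)$, and assume (3) and $k\ge k_1/2$.*

*a) There is $\varepsilon_0(\eta)>0$ such that, if $\varepsilon\le\varepsilon_0$ and $p=o(n/L^2)$, then for every $g$, w.h.p.*
$$k_{min}-k\le n\exp\!\big(-(1-\eta)\pi/\varepsilon^2\big)+p+L.$$

*b) If the outliers are flat and $p=o(k)$, then w.h.p.*
$$k_{min}-k\ge(n-k)\,\Phi\!\big(-(1+\eta)\sqrt{2\pi}/\varepsilon\big)-CpL.$$

*Proof.* The proof is in Appendix E. ∎

The exponents match because $\log\Phi(-a)\sim-a^2/2$ as $a\to\infty$.

**Corollary 2.** *Let the outliers be flat, and assume (3).*

*a) If $p=n^{o(1)}$ and $k/k_1\to\gamma\in(1,\infty)$, then $k_{min}-k=n^{1-1/\gamma^2+o(1)}$.*

*b) Fix $\eta>0$, and let $p=o(n/L^2)$. For every sufficiently small fixed $\varepsilon$, w.h.p.*
$$e^{-(1+\eta)\pi/\varepsilon^2}\le\frac{k_{min}-k}{n}\le e^{-(1-\eta)\pi/\varepsilon^2}.$$

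Thus, for $p=o(n/L^2)$, GARD removes any small constant fraction of outliers completely. In the worst case it loses a positive fraction of the inliers, but this fraction is smaller than every power of $\varepsilon$ as $\varepsilon\to0$.

## VI. Locating the Minimal Superset Without Noise Statistics

Fix $\alpha\in(0,1)$, and let $\sigma>0$. Put $RR(l)=\|r^l\|/\|r^{l-1}\|$. The RRT-GARD algorithm of [1] estimates $k_{min}$ by the last $l$ with $RR(l)\le\Gamma(l)$, where
$$\Gamma(l)^2=F^{-1}_{\frac{n-p-l}{2},\frac12}\left(\frac{\alpha}{k_{max}(n-l+1)}\right).$$
Theorem 2 of [1] asserts that, for every design, a crossing after $k_{min}$ has probability at most $\alpha$. Its proof treats $w$ as Gaussian after conditioning on the selected indices, which depend on $w$. The assertion is false in this generality.

We use the bound
$$F^{-1}_{a,1/2}(t)\ge t^{1/a},\tag{4}$$
which holds because $\mathbb B(a,1/2)$ stochastically dominates $\mathbb B(a,1)$.

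**Proposition 1.** *There are full rank designs with one outlier for which, w.h.p., $k_{min}=1$ and $RR(l)<\Gamma(l)$ for some $1<l\le k_{max}$.*

*Proof.* Let $n=2m$ and $p=m-1$, so that $k_{max}=m$. Let the columns of $X$ span the vectors that vanish on the first $m$ coordinates and sum to zero. Place an outlier of size $n\sigma$ at index 1. W.h.p. it is deleted first.

Until a row of the second half is deleted, each retained row of the first half has residual $e_i$. Each row of the second half has residual $\bar w$, the mean noise in that half. Let $\nu$ count the indices $2\le i\le m$ with $|w_i|<|\bar w|$. Since $\bar w\sim\mathcal N(0,\sigma^2/m)$ is independent of these $w_i$, w.h.p. $\nu\ge n^{1/3}$.

The first deletion in the second half occurs at $l=m-\nu+1\in[2,k_{max}]$. After it, that half is fitted exactly. Hence
$$RR(l)^2\le\frac{\nu\bar w^2}{\nu\bar w^2+m\bar w^2}\le\frac12.$$
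But $n-p-l=\nu$, so (4) gives $\Gamma(l)^2\ge(\alpha/n^2)^{2/\nu}\to1$. ∎

A valid threshold follows from a union bound over all possible supports, in the spirit of simultaneous post-selection inference [10]. Define
$$\tilde\Gamma(l)^2=F^{-1}_{\frac{n-p-l}{2},\frac12}\left(\frac{\alpha}{n\,l\binom nl}\right),\qquad \hat k=\max\{l\le k_{max}:RR(l)\le\tilde\Gamma(l)\},$$
with $\hat k=0$ if the set is empty.

**Theorem 4.** *For every full rank design, $\mathbb P(\hat k>k_{min})\le\alpha$. Under (3) and the hypotheses of Theorem 1 or Theorem 3a, $\mathbb P(\hat k=k_{min})\ge1-\alpha-o(1)$.*

*Proof.* Fix sets $\mathcal S\subseteq U\subset U'$ with $|U'|=|U|+1=l$, such that the rows outside $U'$ have rank $p$. The ratio of the residual sums of squares after deleting $U'$ and after deleting $U$ has law $\mathbb B(\frac{n-p-l}2,\frac12)$. There are at most $l\binom nl$ such pairs. GARD preserves full rank [2, Lemma 1], so a union bound over the pairs and over $l$ proves the first claim.

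For the second claim, (3) gives $\|r^{k_{min}}\|\le\|w\|=o(g_{min})$. Appendices C and E show that $M_{k_{min}-1}\ge cg_{min}$. Hence $RR(k_{min})=o(1)$. Since $n-p-k_{min}\ge cn$, (4) bounds $\tilde\Gamma(k_{min})$ away from zero. Thus $\hat k\ge k_{min}$ w.h.p. ∎

## VII. Conclusions and Future Directions

With few predictors, GARD separates outliers from inliers exactly up to $n\sqrt{\pi/\log n}$ outliers. A bias created by refitting determines both this threshold and the number of inliers lost beyond it.

The results are asymptotic, and we report no simulations. The ratio $k_1/n$ is still about $0.48$ at $n=10^6$, so finite sample corrections may be substantial. We have not determined the constant when $p$ has order $n/\sqrt{\log n}$, or proved Theorem 2 under the weaker noise condition of Theorem 1. It also remains open whether the original threshold $\Gamma$ is valid for Gaussian designs.

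## Appendix A: Standard Tools

**F1** ([11]). For an $a\times b$ standard Gaussian matrix, the norm exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. The least singular value falls below $\sqrt a-\sqrt b-t$ with at most the same probability.

**F2.** For a $k\times p$ standard Gaussian matrix $Z$ and a fixed matrix $H$, with probability at least $1-e^{-t^2/2}$,
$$\max_{\theta\in[0,1]^k}\|HZ^T\theta\|\le\frac{k\|H\|}{\sqrt{2\pi}}+\sqrt k\,\|H\|_F+t\sqrt k\,\|H\|.$$
This is the Chevet–Gordon inequality [12] combined with Gaussian concentration. The cube $[0,1]^k$ has radius $\sqrt k$ and Gaussian width $k/\sqrt{2\pi}$.

**F3.** If $u$ is uniform on the unit sphere of $\mathbb R^N$, then $\mathbb P(\sqrt N\|u\|_\infty>s)\le2Ne^{-s^2/2}$ by the spherical cap bound [13]. Writing $u$ as a normalized Gaussian vector shows that $\sqrt N\|u\|_\infty=(1+o(1))\sqrt{2\log N}$.

**F4** ([14]). Let $\mathbb P_m$ be the empirical measure of $m$ i.i.d. points, and consider a class of sets of VC dimension $v$. Then $\mathbb E\sup|\mathbb P_m-\mathbb P|\le C\sqrt{v/m}$. Moreover, with probability at least $1-1/m$, every set in the class satisfies $\mathbb P_m\ge\mathbb P/2-Cv\log m/m$.

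**F5.** Deleting a row with residual $r_i$ and leverage $h_i<1$ lowers the residual sum of squares by $r_i^2/(1-h_i)\ge r_i^2$.

## Appendix B: Proof of Lemma 1

W.h.p. $\|w\|_\infty\le\omega$. Condition (1) gives $\omega=o(1)$ and $n\omega^2=o(kp/n)$, so $\|e\|^2=(1+o(1))k$. Put $\Lambda=\|X\|^2$, which is at most $5n$ by F1. We track the explained sum of squares
$$E_l=\|X_{R_l}b_l\|^2=\|e_{R_l}\|^2-\|r^l\|^2.$$
By its definition and F5,
$$\|b_l\|^2\ge E_l/\Lambda,\qquad E_{l+1}-E_l\ge M_l^2-(1+\omega)^2.\tag{5}$$
In particular, $E_l$ increases up to time $l^*$.

**Part a).** Each deletion before time $l^*$ lowers $\|r^l\|^2$ by more than $(1+\omega)^2$. Since $\|r^0\|^2\le k(1+\omega)^2+n\omega^2$, we get $l^*\le k+n\omega^2<k_{max}$.

The ratio $E_0/\|e\|^2=\|P_Xe\|^2/\|e\|^2$ has law $\mathbb B(\frac p2,\frac{n-p}2)$. Thus $nE_0/(kp)$ is bounded away from zero in probability, and it tends to one if $p\to\infty$. Consequently $E_0>0$ and $n\omega^2=o(E_0)$. By (5),
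$$\|b_l\|\ge\sqrt{E_0/\Lambda}\quad\text{and}\quad\omega=o(\|b_l\|)\qquad\text{for all }l\le l^*.\tag{6}$$
If $T_{l^*}$ were empty, then $E_{l^*}\le\|w\|^2\le n\omega^2<E_0$, which is impossible. Hence $l^*<k_{min}$.

**Part b).** Fix $\delta\in(0,1/4)$, and let $q(t)=\Phi^{-1}(1-t)$. Apply F4 to half-spaces. Since $p=o(k)$, w.h.p., for every unit vector $u$ and every $t\in(0,1)$, more than $(t-\delta)k$ outliers satisfy $x_i^Tu\le-q(t)$.

Let $l\le l^*$ with $l<(1/2-2\delta)k$, and set $q_l=q(l/k+\delta)$. These numbers are bounded above and away from zero. More than $l$ outliers satisfy $x_i^Tb_l\le-q_l\|b_l\|$, so one of them is still retained. By (6),
$$M_l\ge1-\omega+q_l\|b_l\|\ge1+\omega+(1-\delta)q_l\|b_l\|.$$
Thus $l<l^*$, and it follows that $l^*\ge(1/2-2\delta)k$. For the same $l$, (5) gives
$$E_{l+1}\ge E_l+2c_l\sqrt{E_l},\qquad c_l=(1-\delta)q_l/\sqrt\Lambda.$$
Here $\Lambda=(1+o(1))n$ and $k\to\infty$, so $c_l^2=O(1/n)=o(E_0)$. Taking square roots,
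$$\sqrt{E_{l+1}}\ge\sqrt{E_l}+(1-o(1))c_l.$$
Summing over $l$ and using (5) once more,
$$\|b_{l^*}\|\ge(1-\delta-o(1))\,\frac kn\int_\delta^{1/2-\delta}q(t)\,dt.$$
Finally, $\int_0^{1/2}q(t)\,dt=1/\sqrt{2\pi}$, and $\delta$ is arbitrary. ∎

## Appendix C: Proof of Theorem 1

### A. The restricted path

The *restricted path* deletes, at each iteration, the retained outlier with the largest absolute residual. In Appendices C and D, $T_l$ and $r^l$ refer to this path, and $M_l=\|r^l_{\mathcal S}\|_\infty$. GARD follows this path for $k$ iterations if and only if $k_{min}=k$. It does so whenever $\|r^l_{\mathcal I}\|_\infty<M_l$ for all $l<k$.

Put $Z=X_{\mathcal S}$, $W=X_{\mathcal I}$ and $G=W^TW$. Define
$$A=WG^{-1}Z^T,\quad K=A^TA=ZG^{-1}Z^T,\quad\kappa=\operatorname{tr}G^{-1},\quad\tilde e=e_{\mathcal S}-A^Tw_{\mathcal I}.$$
The normal equations read $Gb_l=W^Tw_{\mathcal I}+Z^Tr^l_{\mathcal S}$. With $T=T_l$, they give
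$$(\mathrm{Id}+K_{TT})\,r^l_T=\tilde e_T,\qquad r^l_{\mathcal I}=(\mathrm{Id}-P_W)w_{\mathcal I}-Ar^l_{\mathcal S}.\tag{7}$$

Let $Q$ be an independent, uniformly distributed $N\times N$ orthogonal matrix. Replacing $(W,w_{\mathcal I})$ by $(QW,Qw_{\mathcal I})$ preserves the law of the data. It leaves $K$, $\tilde e$ and the restricted path unchanged, and it replaces $r^l_{\mathcal I}$ by $Qr^l_{\mathcal I}$. We may therefore compute the probability of recovery using the rotated data.

**Lemma 2.** *If $k=o(n)$, then*
$$\|G^{-1/2}\|\le\frac{1+o(1)}{\sqrt n-\sqrt p},\qquad\|A\|^2\le\frac{C(k+p+L)}n,$$
$$\kappa=(1+o(1))\frac p{n-p},\qquad\|K-\kappa\,\mathrm{Id}\|=o(1).$$
*Moreover, $\|\tilde e-g_{\mathcal S}\|_\infty$ and $\|(\mathrm{Id}-P_W)w_{\mathcal I}\|_\infty$ are $O(\sigma\sqrt L)$.*

*Proof.* The first two bounds follow from F1. Each diagonal entry of $G^{-1}$ has law $1/\chi^2_{N-p+1}$. So $(n-p)\kappa/p$ is an average of identically distributed variables that converge to one in mean.

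Given $G$ and a unit vector $v$, we have $v^TKv=\xi^TG^{-1}\xi$ with $\xi$ standard Gaussian. By [15, Lemma 1], this differs from $\kappa$ by at most $C(\sqrt{pt}+t)/n$, except with probability $2e^{-t}$. Take $t=3k+L$ and a $1/4$-net of the sphere with at most $9^k$ points. This gives $\|K-\kappa\,\mathrm{Id}\|=o(1)$.

Given $X$, the last two vectors are centred Gaussian with coordinate variances $O(\sigma^2)$. A union bound completes the proof. ∎

### B. Bounding the inlier residuals

Condition (2) implies $k=O(n/\sqrt L)$ and $kp=O(n^2/L)$. Lemma 2 therefore applies and gives
$$\|A\|\sqrt{kL/N}\le C.\tag{8}$$

**Step 1: The outlier residuals are nearly nonnegative.** By (7) and Lemma 2,
$$\|(1+\kappa)r^l_T-\tilde e_T\|=o(\|r^l_T\|).$$
All entries of $\tilde e$ are at least $g_{min}/2$. Hence $M_l\ge\|r^l_T\|/\sqrt{|T|}\ge cg_{min}$ for $l<k$.

Put $\theta_l=r^l_{\mathcal S}/M_l\in[-1,1]^k$. Let $\tilde e^{(l)}$ be $\tilde e$ with the entries outside $T_l$ set to zero, and let $\lambda_l=1/((1+\kappa)M_l)$. Then
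$$\|\theta_l-\lambda_l\tilde e^{(l)}\|=o(\sqrt k).\tag{9}$$
In particular, the negative part of $\theta_l$ has norm $o(\sqrt k)$.

**Step 2: Euclidean size.** Condition on $W$, and apply F2 with $H=G^{-1/2}$ and $t=\varepsilon^{-1/2}$ to the positive part of $\theta_l$. Bound the negative part using (8). This gives
$$\sqrt{\frac{2L}N}\,\|A\theta_l\|\le\frac{k/k_1}{1-\sqrt{p/n}}+\sqrt{\frac k{k_2}}+o(1)\le1-\eta+o(1).\tag{10}$$
The last inequality uses A2 and $(k/k_1)\sqrt{p/n}=O(\sqrt\varepsilon)=o(1)$.

**Step 3: The path stays near a bounded number of rays.** Fix $\delta\in(0,1)$, and put $h=\lceil\delta^2k\rceil$ and $l'=\min(k,h\lceil l/h\rceil)$. The index $l'$ takes at most $\delta^{-2}+2$ values. Write
$$\theta_l=\lambda_l\tilde e^{(l')}+\xi_l.$$
On $T_{l'}$, the vector $\xi_l$ has norm $o(\sqrt k)$ by (9). Outside $T_{l'}$ it has at most $\delta^2k$ nonzero entries, each of magnitude at most one. Hence $\|\xi_l\|\le2\delta\sqrt k$, and (8) gives $\sqrt{L/N}\,\|A\xi_l\|\le C\delta$.

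**Step 4: Rotation.** Apply F3 conditionally on the data. For the boundedly many vectors $A\tilde e^{(l')}$, take $s=(1+\delta)\sqrt{2L}$. For the at most $n$ vectors $A\xi_l$, take $s=3\sqrt L$. Both union bounds tend to zero. Together with (10), w.h.p. for all $l<k$,
$$\|QA\theta_l\|_\infty\le(1+\delta)\sqrt{\frac{2L}N}\big(\|A\theta_l\|+\|A\xi_l\|\big)+3\sqrt{\frac LN}\,\|A\xi_l\|\le1-\eta+C\delta+o(1).$$
The constant $C$ does not depend on $\delta$, so we may choose $C\delta<\eta/2$. By Lemma 2 for the rotated data, the noise term in $Qr^l_{\mathcal I}$ has entries $O(\sigma\sqrt L)=o(M_l)$. Thus $\|Qr^l_{\mathcal I}\|_\infty<M_l$ for all $l<k$. ∎

## Appendix D: Proof of Theorem 2

On the restricted path, define
$$\rho_l=\sqrt{2L/N}\;\|r^l_{\mathcal I}\|/M_l\qquad(l<k).$$
Fix $\eta'>0$, and let $\mathcal A$ be the event that some $\rho_l$ is at least $1+\eta'$. This event and the first such $l$ are unchanged by the rotation $Q$. At that $l$, F3 gives $\|Qr^l_{\mathcal I}\|_\infty>M_l$ with conditional probability tending to one. Therefore $\mathbb P(\mathcal A\cap\{k_{min}=k\})\to0$.

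It remains to show that $\mathbb P(\{k_{min}=k\}\setminus\mathcal A)\to0$ for some $\eta'>0$. On $\{k_{min}=k\}$ the two paths coincide, and Lemma 1 gives $l^*<k$. Also $M_{l^*}\le1+o(1)$ and $r^{l^*}_{\mathcal I}=w_{\mathcal I}-Wb_{l^*}$. By F1 and $\omega=o(\|b_{l^*}\|)$,
$$\rho_{l^*}\ge\big(1-\sqrt{p/N}-o(1)\big)\sqrt{2L}\,\|b_{l^*}\|.\tag{11}$$

**Part a).** Lemma 1b and (11) give $\rho_{l^*}\ge(1-o(1))k/k_1$, as required.

**Part b).** The hypothesis forces $p\to\infty$. As shown in Appendix B, $\|P_Xe\|^2=(1+o(1))kp/n$. Lemma 1a and (11) then give $\rho_{l^*}\ge c\sqrt{k/k_2}$, and we may take $c=1-o(1)$ when $p=o(n)$. This settles the cases $p=o(n)$ and $k/k_2\to\infty$.

By passing to subsequences, we may now assume $p\ge cn$ and $k=O(k_2)=o(n)$. Lemma 2 applies, $\kappa$ is bounded above and away from zero, and $\tilde e_i=1+o(1)$ uniformly in $i$. By (7),
$$\|r^l\|^2-\|(\mathrm{Id}-P_W)w_{\mathcal I}\|^2=\tilde e_T^T(\mathrm{Id}+K_{TT})^{-1}\tilde e_T=\frac{k-l}{1+\kappa}+o(k).$$
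For $i\in T$, the coefficient of $e_i$ in $r_i^l$ is $1-h_i=[(\mathrm{Id}+K_{TT})^{-1}]_{ii}$. Thus, by F5, iteration $l+1$ lowers $\|r^l\|^2$ by $(1+o(1))(1+\kappa)M_l^2$.

Fix $\delta\in(0,1)$, and sum these decrements over $l<\delta k$. Comparing with the last display, some such $l$ has $(1+\kappa)M_l\le1+o(1)$. The two terms of $r^l_{\mathcal I}$ in (7) are orthogonal, so at this $l$,
$$\|r^l_{\mathcal I}\|^2\ge(r^l_{\mathcal S})^TKr^l_{\mathcal S}\ge(1-\delta-o(1))\frac{\kappa k}{(1+\kappa)^2}.$$
Hence $\rho_l^2\ge(1-\delta-o(1))k/k_2$. Choosing $(1-\delta)(1+\eta)>1$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

We return to the actual GARD path.

### A. Upper bound

Once inliers are deleted, the path depends on their individual rows. We therefore replace the rotation argument by bounds that are uniform over subsets of rows. Write $o_*(1)$ for a quantity that can be made arbitrarily small by taking $\varepsilon_0$ small and then $n$ large.

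Put $d=p+L$, so that $d=o(k)$. Define the increasing function
$$\Omega(h)=\sqrt h+3\sqrt d+\sqrt{2h(1+\log(n/h))},\qquad1\le h\le n.$$
By F1 and a union bound, w.h.p. $\|X_F\|\le\Omega(|F|)$ for every nonempty $F$. Hence, after deleting any set of at most $3k$ rows, the Gram matrix has least eigenvalue at least
$$\sigma_{min}(X)^2-\Omega(3k)^2\ge(1-o_*(1))n.\tag{12}$$
With $Z=X_{\mathcal S}$, F1, F2 and (3) also give, w.h.p.,
$$\|Z\|^2\le Ck,\qquad\max_{\theta\in[0,1]^k}\|Z^T\theta\|\le(1+o(1))\frac k{\sqrt{2\pi}},\qquad\|w\|=o(g_{min}).\tag{13}$$
The rest of the argument is deterministic.

Let $\bar l=\min(k_{min},2k)$. Let $D$ be the set of inliers deleted in the first $\bar l$ iterations, and put $m=|D|$. It suffices to show
$$m\le n\exp(-(1-\eta)\pi/\varepsilon^2)+d.$$
Indeed, the right side is below $k$ for small $\varepsilon_0$ and large $n$. This forces $k_{min}<2k$, and so $m=k_{min}-k$. We may assume $m\ge d$.

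**Step 1: Size of the error.** Let $l<\bar l$, $T=T_l$ and $J=\mathcal I\cap R_l$. The normal equations are $X_J^TX_Jb_l=Z^Tr^l_{\mathcal S}+X_J^Tw_J$. By (12),
$$\|b_l\|\le(1+o_*(1))\frac{\|Z^Tr^l_{\mathcal S}\|}n+\frac{C\|w\|}{\sqrt n}.\tag{14}$$
Since $r^l_T=g_T+w_T-X_Tb_l$, it follows that
$$\|r^l_T-g_T\|\le C\varepsilon\|r^l_T\|+o(g_{min}).$$
Thus $\|r^l_T\|\ge\|g_T\|/2$, and $M_l\ge g_{min}/2$. As $g\ge0$, the negative part of $r^l_T$ has norm $o_*(1)\sqrt k\,M_l$. The positive part of $r^l_{\mathcal S}/M_l$ lies in $[0,1]^k$. Now (13) and (14) give
$$\|b_l\|\le(1+o_*(1))\frac{\varepsilon}{\sqrt{2\pi}}\,M_l.\tag{15}$$

**Step 2: Increments.** Let $l\le l'\le\min(l+h,\bar l)$, and put $F=R_l\setminus R_{l'}$. Subtracting the normal equations at the two times gives
$$X_{R_{l'}}^TX_{R_{l'}}(b_l-b_{l'})=X_F^Tr^l_F.$$
Define $\psi(t)=\sqrt{t(1+\log(1/t))}+\sqrt{d/n}$. By (12),
$$\|b_l-b_{l'}\|\le\frac2n\sqrt h\,\Omega(h)M_l\le C\sqrt{h/n}\;\psi(h/n)\,M_l.\tag{16}$$

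**Step 3: Few directions.** Let $j\in D$ be deleted at iteration $l(j)+1$, and put $a=\sqrt{2\log(n/m)}$. For a family of vectors $(v_j)_{j\in D}$, define the seminorm
$$[v]=\Bigg(\frac1m\sum_{j\in D}\frac{(x_j^Tv_j)^2}{M_{l(j)}^2}\Bigg)^{1/2}.$$
Suppose that the $v_j$ take at most $B$ distinct values and that $\|v_j\|\le\tau M_{l(j)}$. We claim that
$$[v]\le\tau\,(a+C\sqrt B).\tag{17}$$
Split $D$ according to the value of $v_j$, into classes of sizes $m_1,m_2,\dots$. A class of size $m_i$ contributes at most $\tau^2\Omega(m_i)^2$ to the sum. By Minkowski's inequality and concavity of the logarithm,
$$\Big(\sum_i\Omega(m_i)^2\Big)^{1/2}\le\sqrt m+3\sqrt{Bd}+\sqrt{2m(1+\log(nB/m))}.$$
Since $d\le m$, this proves (17).

**Step 4: Chaining over time.** Choose $s^*$ with $\varepsilon^2n/2<2^{s^*}\le\varepsilon^2n$. For $0\le s\le s^*$, let
$$l_s(j)=\min\big(\bar l,\;2^s\lceil l(j)/2^s\rceil\big).$$
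Then $l_0(j)=l(j)$. The index $l_s(j)$ takes at most $4k/2^s$ values, and it determines $l_{s+1}(j)$.

For $s<s^*$, put $t_s=2^{s+1}/n\le\varepsilon^2$ and $v^s_j=b_{l_s(j)}-b_{l_{s+1}(j)}$. Comparing both terms with $b_{l(j)}$ through (16) gives $\|v_j^s\|\le C\sqrt{t_s}\,\psi(t_s)M_{l(j)}$. Apply (17) with $B\le C/t_s$ to obtain
$$[v^s]\le C\psi(t_s)(\varepsilon a+1).$$
Because $p=o(n/L^2)$,
$$\sum_{s<s^*}\psi(t_s)\le C\varepsilon\sqrt{\log(1/\varepsilon)}+CL\sqrt{d/n}=o_*(1).$$

The remaining family $v^*_j=b_{l_{s^*}(j)}$ takes at most $8/\varepsilon$ values. By (15) and (16), it satisfies the hypothesis of (17) with $\tau=(1+o_*(1))\varepsilon/\sqrt{2\pi}$. Hence
$$[v^*]\le(1+o_*(1))\frac{\varepsilon a}{\sqrt{2\pi}}+C\sqrt\varepsilon.$$

Each $j\in D$ has $|w_j-x_j^Tb_{l(j)}|=M_{l(j)}$ and $|w_j|=o(M_{l(j)})$. So the family $b_{l(j)}=v_j^*+\sum_{s<s^*}v_j^s$ has seminorm at least $1-o(1)$. The triangle inequality gives
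$$1-o(1)\le(1+o_*(1))\frac{\varepsilon a}{\sqrt{2\pi}}+o_*(1).$$
For small $\varepsilon_0$ and large $n$, this means $a^2/2\ge(1-\eta)\pi/\varepsilon^2$. Since $m=n\exp(-a^2/2)$, part a) follows.

### B. Lower bound

Condition (3) and $k\ge k_1/2$ imply (1), so Lemma 1 applies. At time $l^*<k_{min}$, every retained inlier satisfies $|x_j^Tb_{l^*}|\le1+2\omega$. Put $u=b_{l^*}/\|b_{l^*}\|$ and $t=(1+\eta)\sqrt{2\pi}/\varepsilon$. By Lemma 1b, w.h.p. every inlier with $|x_j^Tu|>t$ has already been deleted.

The sets $\{x:|x^Tu|>t\}$ are unions of two half-spaces, so they form a class of VC dimension $O(p)$. Each has Gaussian measure $2\Phi(-t)$. By F4, w.h.p. every one of them contains at least $N\Phi(-t)-CpL$ inliers. This proves part b). ∎
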